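\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newtheorem{rem}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\bg}{\mathbf g}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bP}{\mathbf P}
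\newcommand{\bR}{\mathbf R}
\newcommand{\bU}{\mathbf U}
\newcommand{\bW}{\mathbf W}
\newcommand{\bga}{\boldsymbol\gamma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\rep}{\operatorname{rep}}
\newcommand{\Lo}{\mathrm{Lo}}
\newcommand{\Hi}{\mathrm{Hi}}

\title{\textbf{The Noiseless Multi-User Limit of\\ Binary Subspace Chirps}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary Chirps (BCs) and Binary Subspace Chirps (BSSCs) are codebooks of $M=2^{m^2/2+O(m)}$ complex lines in $N=2^m$ dimensions, designed for random access. We locate, to within one user, the point where multi-user reconstruction breaks down as $m\to\infty$. In our model $L$ users pick codewords independently and uniformly, and a receiver with unlimited computing power sees their noiseless sum, weighted by unknown independent Rayleigh coefficients. For $2\le L\le N-2$ the whole transmitted set can be recovered, and the optimal error probability is $M^{-1+o(1)}$. For lists of size $M^\beta$, with $0<\beta<1$ fixed, the limit is exactly $N-1$ users. With $N-1$ users such a list can capture all of them with high probability, and with $N$ or more it captures a given user with probability $O(1/m)$.
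These results come from a theorem on random stabilizer states: among $N-1$ random codewords, the distinct ones are linearly dependent with probability at most $M^{-2+o(1)}$, and $N$ random codewords are dependent with probability $M^{-1+o(1)}$. The proof needs no independence between the entries of a codeword.
\end{abstract}

\section{Introduction}

In massive random access~\cite{Pol17}, a receiver has to decide which codewords of a very large codebook are present in a superposition. When the channel coefficients are unknown, only the line spanned by a codeword carries information. Binary Chirps (BCs)~\cite{HCS08} form a codebook of such lines in $N=2^m$ dimensions, built from second order Reed-Muller codes. Binary Subspace Chirps (BSSCs)~\cite{TC19} enlarge this codebook by a factor of about $2.38$ at no cost in minimum distance. Pllaha, Tirkkonen and Calderbank~\cite{PTC20,PTC21} identified BSSCs with stabilizer states and designed a matching pursuit decoder for the block fading model
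\begin{equation}\label{e-model}
\bs=\sum_{\ell=1}^L h_\ell\bw_\ell,\qquad h_\ell\sim\CN(0,1),
\end{equation}
with or without added noise. They evaluated it by simulation for a small number $L$ of users, and pointed out that the BC decoder it extends scales poorly with $L$. This leaves open how much of the limitation is due to the decoder and how much to the codebook.

Known guarantees for related codebooks stop well below $L=N$. Calderbank, Howard and Jafarpour~\cite[Thm.~8]{CHJ10} give uniqueness for most supports in a class of codebooks that includes Delsarte-Goethals frames. For a codebook of size $M$ their result reaches at most the order of $N/\log M$ users, and it needs coherence below $N^{-1/4}$, whereas BCs and BSSCs have coherence $1/\sqrt2$. Restricted isometry bounds for independent heavy-tailed columns~\cite{GLPT17} reach sparsity a small multiple of $N$. Marchenko-Pastur laws, such as the one for mutually unbiased bases~\cite{CX19}, do not detect a single zero singular value. Small dependent sets of stabilizer states are studied in~\cite{GMC17}.

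We show that in the noiseless model, with independent uniform codewords and unlimited computation, both codebooks support almost one user per dimension. As $m\to\infty$, any number $2\le L\le N-2$ of users can be recovered with error probability $M^{-1+o(1)}$, and this exponent is optimal. For $L=N-1$ the users can be confined, with high probability, to a list of $M^\beta$ codewords for any fixed $\beta>0$; see Theorem~\ref{T-ach}. One more user makes this impossible. For $L\ge N$ and any fixed $\beta<1$, a list of $M^\beta$ codewords contains a given user with probability $O(1/m)$; see Theorem~\ref{T-conv}. We do not settle whether exact recovery is possible at the single value $L=N-1$.

The underlying question is whether the span of random codewords contains a further codeword. For random sign vectors it goes back to Odlyzko~\cite{Odl88}, and Kahn, Koml\'os and Szemer\'edi~\cite{KKS95} answered it for up to $N-C$ vectors, with $C$ a large constant. Tikhomirov~\cite{Tik20} found the exponential rate of the singularity probability of sign matrices. See~\cite{JSS21,HSW26} for sharper results with independent entries, and~\cite{Tran20} for rows with a prescribed sum. In all these models a vector carries of the order of $N$ random bits, spread over its coordinates. A chirp carries only about $\frac12\log_2^2N$ bits, and no coordinate can be resampled on its own. Theorem~\ref{T-dep} and its corollaries nevertheless give chirp analogues of Tikhomirov's theorem and, with $C=2$, of the theorem on spans.

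The proof has three steps. First, for almost every direction $\by$, the $M$ numbers $\by^\dagger\bw$ fill small discs around zero as a Gaussian sample would, down to discs holding only $M^{\varepsilon}$ of them. This is a fine-scale form of the phenomenon of Sudakov~\cite{Sud78} and Diaconis and Freedman~\cite{DF84}.

Second, we show that a vector nearly orthogonal to many random codewords also has such a typical direction. As in the inversion of randomness of~\cite{Tik20}, we weigh the measure of a set of bad directions against the chance that one of them is normal to the codewords. The key observation is that this is needed only for \emph{slightly} bad directions. The resolvent provides a continuous path from a uniform direction to a normal one, and the path cannot reach a bad direction without crossing a slightly bad one. Continuity in the spectral parameter is a familiar device in proofs of local laws~\cite{ESY09}.

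Third, we replace the codewords by slightly smoothed ones, in the spirit of Lindeberg replacement~\cite{TV10,EYY12} and smoothed analysis~\cite{SST06}. Gaussian smoothing and averages over the sphere also appear in recent work on sign matrices~\cite{HC26,Gong26}. We use finite differences of high order, which lets us bound probabilities far below the mass $1/M$ of one codeword.

Section~\ref{S-pre} collects the properties of the codebooks that we need. Sections~\ref{S-proj}, \ref{S-normal} and~\ref{S-dep} carry out the three steps. Section~\ref{S-multi} treats multi-user reconstruction, and Section~\ref{S-con} lists open problems.

\subsection{Conventions}
Vectors are columns, $\dagger$ is the conjugate transpose, and $\bP_U$ is the orthogonal projection onto a subspace $U$. We write $\lambda+\bH$ for $\lambda\bI+\bH$. The uniform probability measure on the unit sphere of $\C^N$ is $\sigma$.

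Throughout, $m$ is sufficiently large. Constants $C$ and terms $o(1)$ may depend on parameters declared fixed, and are uniform in all others. A quantity is \emph{negligible} if it is $O(M^{-a})$ for every fixed $a$. Since $\log M$ is of order $m^2$, we have $N^C=M^{o(1)}$, and $e^{-cm^3}$ is negligible for fixed $c>0$.

The vector $\bg\sim\CN(0,\bI_N)$ is independent of everything else. It satisfies $N/2\le\|\bg\|^2\le2N$ except with negligible probability. For $\bv\in\C^N$ and positive semidefinite $\mathbf B$,
\begin{equation}\label{e-gauss}
\E\, e^{2i\re(\bg^\dagger\bv)}=e^{-\|\bv\|^2},\qquad \E\, e^{-\bg^\dagger\mathbf B\bg}=\det(\bI+\mathbf B)^{-1}.
\end{equation}

\section{Preliminaries}\label{S-pre}

\subsection{The Codebooks}
A BC is a vector $N^{-1/2}\big(i^{\ba^{\sf T}\mathbf S\ba+2\mathbf b^{\sf T}\ba}\big)_{\ba\in\F_2^m}$, where $\mathbf S$ is a binary symmetric matrix, $\mathbf b$ is a binary vector, and the exponent is computed modulo 4. A BSSC of rank $r$ is a BC of length $2^r$ placed on an $r$-dimensional affine subspace of $\F_2^m$, with zeros elsewhere. We keep one such vector for each line, and use the following facts from~\cite[Sec.~4]{PTC21}.
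\begin{itemize}
\item There are $2^{m(m+3)/2}$ BCs. They are among the $2^m\prod_{r=1}^m(2^r+1)<2.4\cdot2^{m(m+3)/2}$ BSSCs.
\item Distinct BSSCs satisfy $|\bw^\dagger\bw'|\le1/\sqrt2$.
\item The BSSCs are the stabilizer states. They split into orthonormal bases, one for each Lagrangian subspace $\cL\subset\F_2^{2m}$. A member of this basis satisfies $\bw\bw^\dagger=\frac1N\sum_{\bc\in\cL}\pm\mathbf E(\bc)$, where the $\mathbf E(\bc)$ are the Hermitian Pauli matrices.
\end{itemize}
From now on $\cV$ is either the BC or the BSSC codebook, $M=|\cV|$, and $\mu$ is the uniform measure on $\cV$. \emph{Random codewords} are independent samples from $\mu$.

\begin{lem}\label{L-mom}
Random codewords $\bw,\bw'$ satisfy
\[
\E\,\bw\bw^\dagger=\bI/N,\qquad \E|\bw^\dagger\bw'|^4\le2/N^2,\qquad \E|\bw^\dagger\bw'|^6\le C/N^3.
\]
\end{lem}
\begin{proof}
Both codebooks are disjoint unions of orthonormal bases, which gives the first claim. Stabilizer states form a projective 3-design~\cite{KG15}. That is, for $t\le3$ the moment $\E|\bw^\dagger\bw'|^{2t}$ equals $\binom{N+t-1}{t}^{-1}$, its value under $\sigma$. This settles BSSCs. It also gives the sixth moment of BCs, which make up a constant fraction of the BSSCs.

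The BCs, scaled by $\sqrt N$, form a group under coordinate-wise multiplication. Hence $N^4\E|\bw^\dagger\bw'|^4$ counts the quadruples with $\chi(\ba_1)\chi(\ba_2)=\chi(\ba_3)\chi(\ba_4)$ for every $\chi$ in this group. Taking $\mathbf S=\bv\bv^{\sf T}$ shows that the group contains $i^{\ell(\ba)}$ for every linear form $\ell$, with values read in $\{0,1\}$. So such a quadruple has $(-1)^{\ell(\ba_1)}+(-1)^{\ell(\ba_2)}=(-1)^{\ell(\ba_3)}+(-1)^{\ell(\ba_4)}$ for all $\ell$. Independence of characters gives $\{\ba_1,\ba_2\}=\{\ba_3,\ba_4\}$, which leaves at most $2N^2$ quadruples.
\end{proof}

\begin{lem}\label{L-near}
Fix $d\ge1$ and $0<\theta<1$. Let $\bw$ have law $\mu$ or $\sigma$. Every subspace $U$ of dimension at most $d$ satisfies $\PP(\|\bP_U\bw\|\ge\theta)\le N^C/M$.
\end{lem}
\begin{proof}
Under $\sigma$ the probability is at most $d(1-\theta^2/d)^{N-1}$, which is negligible.

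For codewords $\bw,\bw'$ with Lagrangians $\cL,\cL'$, orthogonality of the Pauli matrices gives $|\bw^\dagger\bw'|^2\le|\cL\cap\cL'|/N$. If $|\bw^\dagger\bw'|^2\ge2^{-r}$, then $\cL'$ is therefore spanned by a subspace of codimension $r$ in $\cL$ together with $r$ more vectors. Given $\bw$, there are at most $N^r\cdot N^{2r}\cdot N$ such $\bw'$.

Among the codewords with $\|\bP_U\bw\|\ge\theta$, take a maximal family $\bw_1,\dots,\bw_q$ whose pairwise inner products have modulus at most $\theta^2/(2d)$. By Gershgorin's theorem for its Gram matrix,
\[
q\theta^2\le\tr\Big(\bP_U\sum_j\bw_j\bw_j^\dagger\Big)\le d\Big(1+\frac{q\theta^2}{2d}\Big),
\]
so $q\le2d/\theta^2$. By maximality, every codeword to be counted has inner product of modulus above $\theta^2/(2d)$ with some $\bw_j$. There are at most $N^C$ of these.
\end{proof}

Short linear dependencies do occur, and they will determine the error exponent.

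\begin{exa}\label{X-plane}
The matrix $\bG=\operatorname{diag}(i^{a_1})_{\ba\in\F_2^m}$ permutes the BCs and satisfies $\bG=\frac{1+i}2\bI+\frac{1-i}2\bG^2$. For every BC $\bw$, the pairs $\{\bw,\bG^2\bw\}$ and $\{\bG\bw,\bG^3\bw\}$ are thus two disjoint orthonormal bases of the same plane.
\end{exa}

\subsection{Smoothed Codewords}
Fix $0<\varepsilon<1/10$ and put
\[
\eta=M^{-2\varepsilon},\qquad Q=M^{1-4\varepsilon}.
\]
A \emph{smoothed codeword} is $\widetilde\bw=\bw+\eta\bga$, where $\bw\sim\mu$ and $\bga\sim\CN(0,\bI/N)$ are independent. We denote its law by $\widetilde\mu$.

Let $\cA$ consist of the constant function $1$ and the $N^2$ functions $\bu\mapsto u_a\overline{u_b}$ on $\C^N$. For $A\in\cA$ and $\bz\in\C^N$ define
\[
\phi_A(\bz)=\E\big[A(\bw)e^{-|\bz^\dagger\bw|^2}\big],\qquad
\widetilde\phi_A(\bz)=\E\big[A(\widetilde\bw)e^{-|\bz^\dagger\widetilde\bw|^2}\big],\qquad
\rho=\rho(\bz)=\frac{\|\bz\|^2}N .
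\]
If $\bw$ were Gaussian with the same covariance, $\phi_1$ would equal $1/(1+\rho)$. We measure the irregularity of a unit vector $\by$ by
\begin{equation}\label{e-Lambda}
\Lambda(\by)=\max_{\substack{\bz=r\by\\ 0\le r\le\sqrt Q}}\max\Big\{\frac N2\big((1+\rho)\phi_1(\bz)-1\big),\ M^{\varepsilon}(1+\rho)\max_{A\in\cA}\big|\phi_A(\bz)-\widetilde\phi_A(\bz)\big|\Big\}.
\end{equation}
The map $\bz\mapsto e^{-|\bz^\dagger\bu|^2}$ is $\|\bu\|$-Lipschitz, so $\phi_A$ and $\widetilde\phi_A$ are $C$-Lipschitz. Consequently $\Lambda$ is Lipschitz with constant $C(N+M^\varepsilon)Q^{3/2}\le M^2$.

\section{Projections of BSSCs}\label{S-proj}

The goal of this section is to show that $\Lambda\le1$ on almost the whole sphere. We work with the Fourier transform
\[
F_A(\bz)=\E\big[A(\bw)e^{2i\re(\bz^\dagger\bw)}\big],\qquad |F_A|\le1.
\]
Let $\tau>0$, $t\sim\CN(0,\tau)$ and $T=m^2$. Then $\phi_A(\sqrt\tau\,\bg)=\E_tF_A(t\bg)=\Lo_A(\tau)+\Hi_A(\tau)$, where
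\[
\Lo_A(\tau)=\E_t\big[F_A(t\bg)\mathbf 1_{|t|\le T}\big],\qquad \Hi_A(\tau)=\E_t\big[F_A(t\bg)\mathbf 1_{|t|>T}\big].
\]
Both are functions of $\bg$. We write $\phi^\circ,\Lo^\circ,\Hi^\circ$ for the same quantities with $A=1$ and with $\sigma$ in place of $\mu$. Note that
\begin{equation}\label{e-smallt}
\PP(|t|\le T)\le\min\{1,T^2/\tau\}\le\frac{2T^2}{1+\tau}.
\end{equation}

\subsection{High Frequencies}
\begin{lem}\label{L-high}
Except with negligible probability over $\bg$, we have $(1+\tau)|\Hi_A(\tau)|\le M^{-3\varepsilon/2}$ for all $A\in\cA$ and all $0<\tau\le Q$. The same holds for $\Hi^\circ$.
\end{lem}
\begin{proof}
For $\tau\le1$ we have $|\Hi_A(\tau)|\le e^{-T^2}$, so let $1\le\tau\le Q$. Fix an integer $k\ge1$. Expand the $2k$-th power and use~\eqref{e-gauss} and the invariance of $t$ under negation and conjugation. This gives
\[
\E_\bg|\Hi_A(\tau)|^{2k}\le\E\,J(\bw_1,\dots,\bw_{2k}),\qquad
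J=\E_{t_1,\dots,t_{2k}}\Big[e^{-\|\sum_jt_j\bw_j\|^2}\prod_j\mathbf 1_{|t_j|>T}\Big],
\]
with random codewords $\bw_j$ and independent copies $t_j$ of $t$.

Put $\theta=1/(8k)$. We list the indices greedily, writing $U$ for the span of the vectors listed so far.
\begin{enumerate}
\item If an unlisted $j$ has $\|\bP_U\bw_j\|\ge\theta$, append it and call it \emph{bound}.
\item Otherwise, if two unlisted indices $j\ne l$ have $|\bw_j^\dagger\bw_l|\ge\theta$, append $j$ and call it \emph{free}, then append $l$ and call it bound.
\end{enumerate}
We repeat until neither rule applies.

Suppose that some indices remain unlisted. The projections of their vectors onto $U^\perp$ have a Gram matrix with diagonal entries at least $1-\theta^2$ and other entries of modulus at most $2\theta$. Its least eigenvalue is at least $1-4k\theta=1/2$. Hence $\|\sum_jt_j\bw_j\|^2\ge T^2/2$ whenever all $|t_j|>T$, and $J\le e^{-T^2/2}$.

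Suppose instead that all indices are listed, and that $\nu\le k$ of them are free. A free vector has squared distance at least $1-\theta^2\ge1/2$ from the span of its predecessors. So the free vectors have Gram determinant at least $2^{-\nu}$. Each $t_j$ has density at most $1/(\pi\tau)$, and integrating over the free $t_j$ first gives $J\le(2/\tau)^\nu$. On the other hand, a bound vector has projection at least $\theta$ onto the span of its predecessors. By Lemma~\ref{L-near}, a given order with given labels has probability at most $(N^C/M)^{2k-\nu}$.

Summing over the boundedly many orders and labels, we obtain
\[
\E_\bg\big|(1+\tau)\Hi_A(\tau)\big|^{2k}\le C\max_{\nu\le k}\Big(\frac{\tau N^C}M\Big)^{2k-\nu}+(2Q)^{2k}e^{-T^2/2}\le M^{-4\varepsilon k+o(1)}.
\]
Thus $(1+\tau)|\Hi_A(\tau)|>\frac12M^{-3\varepsilon/2}$ has probability at most $M^{-\varepsilon k+o(1)}$. As $k$ is arbitrary, this probability is negligible.

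The $\tau$-derivative of the density of $t$ has $L^1$ norm at most $2/\tau$, so $(1+\tau)\Hi_A(\tau)$ is $5$-Lipschitz on $[1,Q]$. A union bound over $\cA$ and a grid of mesh $1/M$ completes the proof. We used $\mu$ only through Lemma~\ref{L-near}, which also covers $\sigma$.
\end{proof}

\subsection{Low Frequencies}
Here we need an error of $o(1/N)$, which is finer than what Lipschitz concentration gives. We use higher derivatives, following the method of~\cite{AW15,BCG17}. Let $\Phi$ be a smooth map with bounded derivative from $\C^N\cong\mathbb R^{2N}$ to a finite-dimensional Hilbert space, and let $r\ge2$. Pisier's inequality~\cite[Thm.~2.2]{Pis86} states that $\|\Phi(\bg)-\E\Phi(\bg)\|_{L^r}\le\frac\pi2\|D\Phi(\bg)\bg'\|_{L^r}$, where $\bg'$ is an independent copy of $\bg$. Taking Gaussian moments in $\bg'$ yields
\begin{equation}\label{e-pisier}
\|\Phi(\bg)\|_{L^r}\le\|\E\Phi(\bg)\|+C\sqrt r\,\|D\Phi(\bg)\|_{L^r},
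\end{equation}
where $C$ is absolute and tensors carry the Hilbert-Schmidt norm.

\begin{lem}\label{L-low}
Except with negligible probability over $\bg$, we have $(1+\tau)|\Lo_1(\tau)-\Lo^\circ(\tau)|\le2N^{-9/8}$ for all $1/M\le\tau\le Q$.
\end{lem}
\begin{proof}
For $u\in\C$ let $\kappa(u)=(1+\tau)\E_t[e^{2i\re(tu)}\mathbf 1_{|t|\le T}]$. This function is real and radial. By~\eqref{e-smallt}, its Wirtinger derivatives $\kappa_{p,q}=\partial^p\bar\partial^q\kappa$ are bounded by $2T^{p+q+2}$. We have to bound
\[
G(\bg)=\int\kappa(\bw^\dagger\bg)\,d(\mu-\sigma)(\bw).
\]
The tensors of Wirtinger derivatives of $G$ are
\[
G_{p,q}(\bg)=\int\kappa_{p,q}(\bw^\dagger\bg)\ \overline\bw^{\otimes p}\otimes\bw^{\otimes q}\,d(\mu-\sigma)(\bw).
\]
We have $\|D^jG\|^2=2^j\sum_{p+q=j}\binom jp\|G_{p,q}\|^2$, and the same identity relates $\E D^jG$ to the $\E G_{p,q}$.

The number $\E\kappa_{p,q}(\bw^\dagger\bg)$ does not depend on the unit vector $\bw$. It vanishes for $p\neq q$ because $\kappa$ is radial. For $p=q$,
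\[
\Big\|\int\overline\bw^{\otimes p}\otimes\bw^{\otimes p}\,d(\mu-\sigma)\Big\|^2=\E|\bw^\dagger\bw'|^{2p}-\binom{N+p-1}p^{-1},
\]
with random codewords $\bw,\bw'$ on the right. By Lemma~\ref{L-mom} this is zero for $p\le1$ and at most $2/N^3$ for $p=2$. Therefore $\E D^jG=0$ for $0\le j\le3$, and $\|\E D^4G\|\le CT^6N^{-3/2}$.

For $p+q=5$, the part of $G_{p,q}$ coming from $\mu$ has squared norm at most $4T^{14}\E|\bw^\dagger\bw'|^5\le CT^{14}N^{-5/2}$, again by Lemma~\ref{L-mom}. The same bound holds for $\sigma$. So $\|D^5G\|\le CT^7N^{-5/4}$ everywhere.

Applying~\eqref{e-pisier} to $G,DG,\dots,D^4G$ with $r=m^2$ gives $\|G\|_{L^r}\le Cm^{19}N^{-5/4}$. Hence
\[
\PP\big(|G|>N^{-9/8}\big)\le\big(Cm^{19}N^{-1/8}\big)^{m^2},
\]
which is negligible. Finally, $G$ is $CM$-Lipschitz in $\tau\ge1/M$, and we take a union bound over a grid of mesh $M^{-2}$.
\end{proof}

\subsection{Regular Directions}
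\begin{prop}\label{P-sphere}
The measure $\sigma\{\Lambda>1\}$ is negligible.
\end{prop}
\begin{proof}
Suppose that $\bg$ satisfies $N/2\le\|\bg\|^2\le2N$ and the conclusions of Lemmas~\ref{L-high} and~\ref{L-low}. We show that $\Lambda(\bg/\|\bg\|)\le1$. By continuity it suffices to consider $\bz=\sqrt\tau\,\bg$ with $0<\tau\le Q$. For such $\bz$ we have $\rho\le2\tau$.

We begin with the first term of~\eqref{e-Lambda}. If $\tau<1/M$, then $(1+\rho)\phi_1\le1+2/M$. Otherwise the two lemmas give $(1+\rho)|\phi_1-\phi^\circ|\le CN^{-9/8}$, while
\[
\phi^\circ(\bz)=(N-1)\int_0^1e^{-N\rho x}(1-x)^{N-2}dx\le\frac{N-1}{(N-2)(1+\rho)}.
\]
In both cases $(1+\rho)\phi_1\le1+2/N$.

For the second term put $b=\eta^2\|\bg\|^2/N\le2\eta^2$, and consider
\[
\psi_A(\bz):=\E\big[A(\bw)e^{-|\bz^\dagger\widetilde\bw|^2}\big]=\E_t\big[F_A(t\bg)e^{-b|t|^2}\big].
\]
By~\eqref{e-smallt}, the part with $|t|\le T$ differs from $\Lo_A(\tau)$ by at most $4\eta^2T^4/(1+\tau)$. The part with $|t|>T$ equals $(\tau'/\tau)\Hi_A(\tau')$, where $1/\tau'=1/\tau+b$. Since $\tau'\le\tau$, we have $\frac{\tau'}{\tau(1+\tau')}\le\frac1{1+\tau}$. Lemma~\ref{L-high} now gives
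\[
(1+\rho)|\phi_A-\psi_A|\le CM^{-3\varepsilon/2}.
\]
In particular $\widetilde\phi_1=\psi_1\le2/(1+\rho)$.

When $\|\bga\|\le2$ we have $|A(\widetilde\bw)-A(\bw)|\le8\eta$, and the event $\|\bga\|>2$ contributes a negligible amount to $\E|A(\widetilde\bw)-A(\bw)|$. So $|\widetilde\phi_A-\psi_A|$ is at most $8\eta\widetilde\phi_1$ plus a negligible term. Altogether $(1+\rho)|\phi_A-\widetilde\phi_A|\le CM^{-3\varepsilon/2}\le M^{-\varepsilon}$.
\end{proof}

\section{Normal Directions of Random BSSCs}\label{S-normal}

In this section $0\le n\le N-1$, the vectors $\bu_1,\dots,\bu_n$ are independent, and each has law $\mu$ or $\widetilde\mu$. For $\lambda>0$ put
\[
\bH=\sum_{\ell=1}^n\bu_\ell\bu_\ell^\dagger,\qquad \bz_\lambda=(\lambda+\bH)^{-1/2}\bg.
\]
The direction of $\bz_\lambda$ becomes uniform as $\lambda\to\infty$, and orthogonal to all the $\bu_\ell$ as $\lambda\to0$. Given $\bH$, the density of $\bz_\lambda$ is
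\begin{equation}\label{e-density}
\pi^{-N}\det(\lambda+\bH)\,e^{-\lambda\|\bz\|^2}\prod_{\ell=1}^ne^{-|\bz^\dagger\bu_\ell|^2}.
\end{equation}
We will bound the determinant and the product separately. The next lemma shows that doing so costs only a polynomial factor. Let
\[
p(\lambda)=\sum_{j=0}^n\binom nj\frac{N!}{(N-j)!\,N^j}\,\lambda^{N-j}.
\]

\begin{lem}\label{L-det}
For every $\lambda>0$ we have $\E\det(\lambda+\bH)\le2p(\lambda)$ and
\[
p(\lambda)\,\pi^{-N}\int_{\C^N}e^{-\lambda\|\bz\|^2}(1+\rho(\bz))^{-n}\,d\bz\le N^2.
\]
\end{lem}
\begin{proof}
By the Cauchy-Binet formula, $\det(\lambda+\bH)$ is the sum over $I\subseteq\{1,\dots,n\}$ of $\lambda^{N-|I|}$ times the Gram determinant of $(\bu_\ell)_{\ell\in I}$. A Gram determinant is a product of successive squared distances. The expected squared distance of $\bu_\ell$ from a fixed $d$-dimensional subspace is at most $(1+\eta^2)(N-d)/N$. Since $(1+\eta^2)^N\le2$, the first claim follows.

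Let $X=\|\bg\|^2$, so that $\E X^{-j}=(N-j-1)!/(N-1)!$ for $j<N$. The left side of the second claim equals
\[
\sum_{j=0}^n\frac{N!}{(N-j)!}\,\E\,\frac{\binom nj(\lambda N)^{-j}}{(1+X/(\lambda N))^{n}}
\le\sum_{j=0}^n\frac{N!}{(N-j)!}\,\E X^{-j}=\sum_{j=0}^n\frac N{N-j}\le N^2 .
\]
Here we bounded the denominator from below by one term of its binomial expansion.
\end{proof}

\begin{prop}\label{P-normal}
Let $\lambda\ge2N/Q$. Except with negligible probability, $\|\bz_\lambda\|^2\le Q$ and $\Lambda(\bz_\lambda/\|\bz_\lambda\|)\le1$.
\end{prop}
\begin{proof}
Let $\xi=\sigma\{\Lambda>1\}$, and let
\[
B=\big\{\bz\ne\mathbf 0\ \big|\ \|\bz\|^2\le Q,\ 1<\Lambda(\bz/\|\bz\|)\le2\big\}.
\]
For $\bz\in B$, definition~\eqref{e-Lambda} shows that $\phi_1(\bz)$ and $\widetilde\phi_1(\bz)$ are both at most $(1+5/N)/(1+\rho)$. By independence, the product in~\eqref{e-density} then has expectation at most $e^5(1+\rho)^{-n}$.

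Take any $\lambda'>0$ and $\Theta>0$. By Markov's inequality, $\det(\lambda'+\bH)\le2\Theta p(\lambda')$ outside an event of probability at most $1/\Theta$. Integrating~\eqref{e-density} over $B$ in polar coordinates and using Lemma~\ref{L-det}, we get
\begin{equation}\label{e-shell}
\PP(\bz_{\lambda'}\in B)\le\frac1\Theta+2e^5\Theta\,p(\lambda')\,\pi^{-N}\!\int_Be^{-\lambda'\|\bz\|^2}(1+\rho)^{-n}d\bz\le\frac1\Theta+2e^5\Theta N^2\xi .
\end{equation}
By Proposition~\ref{P-sphere}, $\xi$ is negligible. Since $\Theta$ may be any fixed power of $M$, the probability in~\eqref{e-shell} is negligible, uniformly in $\lambda'$.

For $0\le\alpha\le1/\lambda$ let $\bv_\alpha=(\bI+\alpha\bH)^{-1/2}\bg$ and $\by_\alpha=\bv_\alpha/\|\bv_\alpha\|$. Then $\by_0$ has law $\sigma$, and for $\alpha>0$ the vector $\by_\alpha$ is the direction of $\bz_{1/\alpha}$. Except with negligible probability we have $\Lambda(\by_0)\le1$, $\|\bg\|^2\le2N$, and $\|\bu_\ell\|\le2$ for all $\ell$. Assume that these bounds hold. Then $\|\bz_{1/\alpha}\|^2\le2N/\lambda\le Q$ along the whole path.

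Since $\frac d{d\alpha}\bv_\alpha=-\frac12\bH(\bI+\alpha\bH)^{-1}\bv_\alpha$, the point $\by_\alpha$ moves with speed at most $\|\bH\|/2\le2N$. Divide $[0,1/\lambda]$ into $M^4$ equal steps. In one step $\by_\alpha$ moves by at most $M^{-3}$, and so $\Lambda$ changes by at most $1/M$. If $\Lambda(\by_{1/\lambda})>1$, the first grid point $\alpha$ with $\Lambda(\by_\alpha)>1$ therefore has $\bz_{1/\alpha}\in B$. By~\eqref{e-shell} and a union bound over the grid, this has negligible probability.
\end{proof}

\section{Linear Dependencies among BSSCs}\label{S-dep}

Let $1\le n\le N$, and put
\[
c=2\ \text{ if } n\le N-1,\qquad c=1\ \text{ if } n=N.
\]
For an $N\times n$ matrix $\bW$, let $x_1\ge\dots\ge x_n$ be the eigenvalues of $\bW^\dagger\bW$. If $\bW$ has $n_0$ distinct columns, put $\rep(\bW)=n-n_0$ and $x_*(\bW)=x_{n_0}$. The last $\rep(\bW)$ eigenvalues vanish because of the repetitions, and $x_*(\bW)=0$ exactly when the distinct columns are linearly dependent.

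For $2N/Q\le\lambda\le1/2$ we count small eigenvalues with
\[
f(\bW)=\sum_{j=1}^n\frac{2\lambda^2}{(\lambda+x_j)(2\lambda+x_j)} .
\]
A zero eigenvalue contributes $1$, and an eigenvalue at most $\lambda$ contributes at least $1/3$. Thus
\begin{equation}\label{e-detect}
f(\bW)-\rep(\bW)\ge\tfrac13\,\mathbf 1_{x_*(\bW)\le\lambda}.
\end{equation}

Let $\bW_j$ have independent columns, $j$ of them with law $\mu$ and $n-j$ with law $\widetilde\mu$. Put
\[
a_j=\E f(\bW_j),\qquad r_j=\E\rep(\bW_j)=j-M+M(1-1/M)^j .
\]
We need to bound $a_n-r_n$. We will show that the sequence $a_j-r_j$ is very close to a polynomial of bounded degree, and that its first few terms are tiny. Write $\Delta a_j=a_{j+1}-a_j$.

\begin{lem}\label{L-diff}
Fix $K\ge1$. For $0\le j\le n-K$ we have $|\Delta^Ka_j|\le M^{-\varepsilon K+o(1)}$.
\end{lem}
\begin{proof}
Since $f$ is symmetric in the columns, $\Delta^Ka_j$ is the integral of $f$ against
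\[
(\mu-\widetilde\mu)^{\otimes K}\otimes\mu^{\otimes j}\otimes\widetilde\mu^{\otimes(n-K-j)}.
\]
We have $f=2\zeta(\lambda)-\zeta(2\lambda)-(N-n)$, where $\zeta(\lambda)=\lambda\tr(\lambda+\bW\bW^\dagger)^{-1}$. Constants integrate to zero. So it suffices to bound the integral of $\zeta(\lambda)$ for $2N/Q\le\lambda\le1$.

Let $\bU=[\bu_1\,\cdots\,\bu_K]$ consist of the first $K$ columns, and write $\bW\bW^\dagger=\bU\bU^\dagger+\bH$. Put $\bR=(\lambda+\bH)^{-1}$ and $D(\lambda)=\det(\bI_K+\bU^\dagger\bR\bU)$. The logarithmic derivative of the identity $\det(\lambda+\bW\bW^\dagger)=\det(\lambda+\bH)D(\lambda)$ gives
\[
\zeta(\lambda)=\lambda\tr\bR+\lambda D'(\lambda)/D(\lambda).
\]
The first term does not depend on $\bU$, so it integrates to zero.

The determinant $D$ is a signed sum of the products $\prod_{\ell\in I}\bu_\ell^\dagger\bR\bu_{\pi(\ell)}$, over subsets $I\subseteq\{1,\dots,K\}$ and permutations $\pi$ of $I$. In such a product each $\bu_\ell$ with $\ell\in I$ occurs once with and once without conjugation. The entries of $\bR$ and of $\lambda\bR'=-\lambda\bR^2$ have modulus at most $1/\lambda$. Hence $\lambda D'$ is a linear combination of products $\prod_{\ell=1}^KA_\ell(\bu_\ell)$ with $A_\ell\in\cA$. Its coefficients do not depend on $\bU$, and their moduli sum to at most $CN^{2K}\lambda^{-K}$. Moreover, by~\eqref{e-gauss},
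\[
\frac1{D(\lambda)}=\E_\bg\prod_{\ell=1}^Ke^{-|\bz^\dagger\bu_\ell|^2},\qquad\bz=\bR^{1/2}\bg .
\]
The integral over $\bU$ now factors column by column. So the integral of $\zeta(\lambda)$ has modulus at most
\begin{equation}\label{e-factor}
CN^{2K}\lambda^{-K}\ \E_{\bH,\bg}\max_{A\in\cA}\big|\phi_A(\bz)-\widetilde\phi_A(\bz)\big|^K .
\end{equation}

The matrix $\bH$ is built from $n-K\le N-1$ columns, so Proposition~\ref{P-normal} applies. It shows that $\max_A|\phi_A(\bz)-\widetilde\phi_A(\bz)|\le M^{-\varepsilon}/(1+\rho(\bz))$ outside an event of negligible probability. On that event the maximum is at most $3$. As $\lambda^{-K}\le M^K$, the event contributes a negligible amount to~\eqref{e-factor}.

Finally, $\ker\bH$ has dimension at least $K$. So $\|\bz\|^2\ge Y/\lambda$, where $Y$ is the squared norm of a standard complex Gaussian vector in $K$ dimensions. It follows that
\[
\E(1+\rho(\bz))^{-K}\le(\lambda N)^K\int_0^\infty\frac{x^{K-1}e^{-x}}{(\lambda N+x)^K}\,dx\le(\lambda N)^K\int_0^\infty\frac{e^{-x}\,dx}{\lambda N+x}\le C(\lambda N)^K\log M .
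\]
The powers of $\lambda$ cancel in~\eqref{e-factor}, and the lemma follows.
\end{proof}

\begin{lem}\label{L-init}
Fix $K\ge1$. For $0\le j\le\min\{K-1,n\}$ we have
\[
0\le a_j-r_j\le M^{o(1)}\big(M^{-2}+(\lambda/\eta^2)^c\big).
\]
\end{lem}
\begin{proof}
The lower bound follows from~\eqref{e-detect}. Call two of the $j$ unsmoothed columns \emph{close} if their inner product has modulus at least $1/(4K)$. By Lemma~\ref{L-near}, the probability that some column is close to two others is at most $K^3(N^C/M)^2$. We discard this event, and also the event that some column of $\bW_j$ has norm above $2$. Since $f\le N$, this costs $M^{-2+o(1)}$.

By the minimum distance of the codebook and Gershgorin's theorem, the Gram matrix of the distinct unsmoothed columns now has least eigenvalue at least $1-1/\sqrt2-1/4>1/25$.

Let $\bW'$ be $\bW_j$ with repetitions removed, so that $\|\bW'\|\le2\sqrt N$. Let $d$ be the least distance from a smoothed column to the span of all the other columns, with $d=\infty$ if $j=n$. Split a unit vector $\bv$ into its unsmoothed coordinates $\bv'$ and its smoothed coordinates $\bv''$. If $\|\bv''\|\le1/(40\sqrt N)$, then $\|\bW'\bv\|\ge\|\bv'\|/5-1/20\ge1/10$. Otherwise some coordinate of $\bv''$ has modulus at least $1/(40N)$, and $\|\bW'\bv\|\ge d/(40N)$.

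Since $\bW_j\bW_j^\dagger\succeq\bW'\bW'^\dagger$, we conclude that $x_*(\bW_j)\ge\min\{1,d^2\}/(40N)^2$. With $b=CN^2\lambda$, this gives
\[
f(\bW_j)-\rep(\bW_j)\le Nb^2+N\min\{1,b^2/d^4\}.
\]
The first term is within the claimed bound.

The span of $n-1$ columns has codimension at least $c$. Project the remaining smoothed column onto $c$ dimensions orthogonal to this span. Its Gaussian part gives the projection a density of at most $(N/(\pi\eta^2))^c$. A union bound yields $\PP(d^2\le x)\le N(Nx/\eta^2)^c$. Hence
\[
\E\min\{1,b^2/d^4\}\le\int_0^1\min\big\{1,\ N(Nb/\eta^2)^c\,u^{-c/2}\big\}\,du\le M^{o(1)}(\lambda/\eta^2)^c .
\]
For $c=2$ the integral produces a logarithm, which is $O(\log M)$ because $\lambda\ge1/M$.
\end{proof}

\begin{theo}\label{T-dep}
Let the columns of $\bW$ be $n\le N$ random codewords of the BC or the BSSC codebook. Uniformly in $n$ and in $\lambda\ge0$, as $m\to\infty$,
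\[
\PP\big(x_*(\bW)\le\lambda\big)\le
\begin{cases}
M^{o(1)}(\lambda+1/M)^2,& n\le N-1,\\
M^{o(1)}(\lambda+1/M),& n=N.
\end{cases}
\]
In particular, the distinct columns are linearly dependent with probability at most $M^{-2+o(1)}$ if $n\le N-1$, and at most $M^{-1+o(1)}$ if $n=N$.
\end{theo}
\begin{proof}
First let $2N/Q\le\lambda\le1/2$. Put $K=\lceil2/\varepsilon\rceil$ and $e_j=a_j-r_j$. The formula for $r_j$ gives $|\Delta^Kr_j|\le M^{1-K}$. So $|\Delta^Ke_j|\le M^{-2+o(1)}$ by Lemma~\ref{L-diff}. For $n\ge K$, Newton's forward difference formula reads
\[
e_n=\sum_{k=0}^{K-1}\binom nk\Delta^ke_0+\sum_{j=0}^{n-K}\binom{n-1-j}{K-1}\Delta^Ke_j .
\]
The first sum involves only $e_0,\dots,e_{K-1}$, which are bounded by Lemma~\ref{L-init}. The binomial coefficients add up to at most $CN^K=M^{o(1)}$. Together with~\eqref{e-detect}, this gives
\[
\PP(x_*(\bW)\le\lambda)\le3e_n\le M^{o(1)}\big(M^{-2}+(\lambda M^{4\varepsilon})^c\big).
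\]
For $n<K$ the same bound follows directly from Lemma~\ref{L-init}.

For $\lambda<2N/Q=M^{-1+4\varepsilon+o(1)}$ we use monotonicity in $\lambda$, and for $\lambda>1/2$ there is nothing to prove. In all cases the probability is at most $M^{16\varepsilon+o(1)}(\lambda+1/M)^c$. It does not depend on $\varepsilon$, which can be taken arbitrarily small.
\end{proof}

\begin{cor}\label{C-sing}
For $2\le n\le N-1$, the probability that $n$ random codewords are linearly dependent is $(1+o(1))\binom n2/M$. For $n=N$ it is $M^{-1+o(1)}$.
\end{cor}
\begin{proof}
A repetition has probability $(1+o(1))\binom n2/M$. Theorem~\ref{T-dep} bounds all other dependencies.
\end{proof}

\begin{cor}\label{C-span}
Let $Z$ be the number of codewords that lie in the span of $L$ random codewords without being one of them. Then $\E Z\le M^{-1+o(1)}$ for $L\le N-2$, and $\E Z\le M^{o(1)}$ for $L=N-1$.
\end{cor}
\begin{proof}
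Draw one more random codeword. With probability $\E Z/M$ it is one of those counted by $Z$. In that case the distinct codewords among the $L+1$ are dependent. Apply Theorem~\ref{T-dep} with $n=L+1$.
\end{proof}

\section{Limits of Multi-BSSC Reconstruction}\label{S-multi}

We return to the model~\eqref{e-model}. The $\bw_\ell$ are random codewords, and the $h_\ell$ are independent of each other and of the codewords. A \emph{decoder} is a measurable, possibly randomized, map from $\bs$ to subsets of $\cV$. It \emph{errs} if its output differs from the set $\{\bw_1,\dots,\bw_L\}$.

Let $V$ be the span of the transmitted codewords. Given these, $\bs$ has a density on $V$. Only finitely many subspaces are spanned by codewords, and each one that does not contain $V$ meets it in a null set. Almost surely, therefore, $V$ is the smallest subspace that is spanned by codewords and contains $\bs$. The \emph{span decoder} finds this subspace by exhaustive search and outputs all codewords in it. It does not need to know $L$.

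\begin{theo}\label{T-ach}
For both BCs and BSSCs, the following hold in the noiseless model~\eqref{e-model} as $m\to\infty$.
\begin{enumerate}
\item[(a)] For $2\le L\le N-2$, the span decoder errs with probability at most $M^{-1+o(1)}$. Every decoder errs with probability at least $1/(5M)$.
\item[(b)] For $L=N-1$ and fixed $0<\beta<1$, the output of the span decoder contains all transmitted codewords and has size at most $M^\beta$, with probability at least $1-M^{-\beta+o(1)}$.
\end{enumerate}
\end{theo}
\begin{proof}
The span decoder outputs the transmitted codewords together with $Z$ others. The claims about it follow from Corollary~\ref{C-span} and Markov's inequality.

For the lower bound we use Example~\ref{X-plane}. Consider the tuples $(\bw,\bG^2\bw,\bw_3,\dots,\bw_L)$ in which $\bw$ is a BC and none of $\bw_3,\dots,\bw_L$ has the form $\bG^j\bw$. Their total probability is at least $(1-4L/M)/(2.4M)$. Replacing $\bw$ by $\bG\bw$ permutes these tuples. It changes the transmitted set, but it preserves the covariance $\sum_\ell\bw_\ell\bw_\ell^\dagger$ and hence the law of $\bs$. The success probabilities of a decoder at a tuple and at its image thus add up to at most one. So the decoder errs on at least half of this probability mass.
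\end{proof}

\begin{rem}
In the language of quantum computation, take $L\le N-2$ random stabilizer states. By Corollaries~\ref{C-sing} and~\ref{C-span}, with probability at least $1-M^{-1+o(1)}$ almost every linear combination of them has stabilizer rank exactly $L$, and its decomposition into $L$ stabilizer states is unique.
\end{rem}

With $N$ users the span is almost always the whole space. This alone does not rule out decoding, since the covariance of $\bs$ still depends on the codewords. The small alphabet of the codebook limits how much the covariance can reveal.

\begin{theo}\label{T-conv}
Fix $0<\beta<1$ and let $L\ge N$. For both codebooks and all sufficiently large $m$, every decoder that outputs at most $M^\beta$ codewords satisfies
\[
\PP(\bw_\ell\text{ is in the output})\le\frac{13}{(1-\beta)m}\qquad\text{for each }\ell .
\]
This remains true if independent noise is added to $\bs$.
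\end{theo}
\begin{proof}
By symmetry it suffices to treat the first $N$ users. Condition on the other users, on the noise, and on the randomness of the decoder. The output is then a function $\mathcal D(\bs_0)$ of $\bs_0=\bW\mathbf h$, where $\bW=[\bw_1\,\cdots\,\bw_N]$ and $\mathbf h\sim\CN(0,\bI_N)$. Let $Y$ count the $\ell\le N$ with $\bw_\ell\in\mathcal D(\bs_0)$. The probability to be bounded is $\E Y/N$.

A rank $r$ codeword, multiplied by $2^{r/2}$, has Gaussian integer entries. So an invertible $\bW$ has $|\det\bW|^2\ge N^{-N}$, and the conditional density of $\bs_0$ is then at most $(N/\pi)^N$.

Put $k=\lceil12N/((1-\beta)m)\rceil$. Since $M\ge2^{m^2/2}$, a fixed set of at most $M^\beta$ codewords contains $k$ or more columns of $\bW$ with probability at most $2^NM^{-(1-\beta)k}\le2^NN^{-6N}$. The ball $\|\bs_0\|^2\le N^3$ has volume at most $\pi^NN^{3N}$. Integrating over it gives
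\[
\PP\big(Y\ge k,\ \det\bW\ne0,\ \|\bs_0\|^2\le N^3\big)\le N^{4N}\cdot2^NN^{-6N}\le N^{-N}.
\]
Also $\PP(\|\bs_0\|^2>N^3)\le N^{-2}$, because $\E\|\bs_0\|^2=N$. By Corollary~\ref{C-sing},
\[
\frac{\E Y}N\le\frac{k-1}N+N^{-N}+N^{-2}+M^{-1+o(1)}\le\frac{13}{(1-\beta)m}.\qedhere
\]
\end{proof}

In particular, for $N\le L\le M^\beta$ every decoder errs with probability $1-O(1/m)$, since an output with more than $L$ codewords is always wrong.

\section{Conclusions and Future Research}\label{S-con}

For large $m$, in the absence of noise and of limits on computation, $N-2$ randomly chosen BCs or BSSCs can be separated under unknown Rayleigh fading, and $N$ cannot. For lists of size $M^\beta$ with fixed $0<\beta<1$, the limit is exactly $N-1$. The optimal error probability has the same exponent for $N-2$ users as for two. In this regime, the whole gap between the performance of matching pursuit and $N-2$ users is due to the decoder.

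Exact recovery at $L=N-1$ remains open. It would follow if the distinct codewords among $N$ random ones were dependent with probability $o(1/M)$, whereas Theorem~\ref{T-dep} gives $M^{-1+o(1)}$. Our argument stops there because Lemma~\ref{L-high} needs $\tau$ to be smaller than $M$.

The results are asymptotic. The factors $M^{o(1)}$ hide large powers of $N$, so the bounds say nothing at the lengths simulated in~\cite{PTC21}. The span decoder also relies on exhaustive search and exact arithmetic. Good finite-length bounds, and the signal-to-noise ratio needed to separate $N-2$ users, are natural next questions.

\end{document}
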